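# Worst-Case Risk of the Truncated Uniform Prior in Log-Concave Predictive Density Estimation with Convex Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study prediction, under Kullback-Leibler loss, of $m$ future observations from $n$ past ones. All are drawn independently from a known log-concave location family on $\mathbb R^d$ whose parameter lies in a convex set with non-empty interior. Truncating the uniform prior to the constraint is known to improve on the best equivariant predictive density for normal models and for half-lines. We determine how badly it can do in general. For fixed $n$, its worst-case risk is $d\log(1+m/n)+d\log d+O(d)$, uniformly in $m$. In contrast, the risk $R_0$ of the best equivariant predictive density never exceeds $d\log(1+m/n)+d\log(4/e)$, nor $2.2\,dm/n$. If the coordinates of the error are independent, the term $d\log d$ disappears: the truncated prior has risk at most $2R_0+4d$, and the factor 2 is optimal. In that case $R_0\le d\log(1+m/n)$ for all sample sizes, with equality for exponential errors. No smoothness or symmetry is assumed.

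*AMS subject classifications:* 62C20, 62F15, 62F30, 52A40, 94A17.

*Key words and phrases:* Bayes estimators, convex constraint, dominance, Kullback-Leibler loss, location family, log-concavity, minimaxity, predictive density, restricted parameter space.

## 1 Introduction

### 1.1 Preamble

Let $f$ be a known log-concave density on $\mathbb R^d$, let $C\subset\mathbb R^d$ be convex with non-empty interior, and suppose that
$$X_1,\dots,X_n,\;Y_1,\dots,Y_m\quad\text{are independent with density } f(\cdot-\theta),\qquad \theta\in C. \tag{1.1}$$
Here $n,m\ge1$, and we write $N=n+m$. An estimator $\hat q(\cdot|X)$ of the joint density $q_\theta$ of $Y=(Y_1,\dots,Y_m)$ has Kullback-Leibler risk
$$R(\theta,\hat q)=\mathbb E_\theta\log\frac{q_\theta(Y)}{\hat q(Y|X)} .$$
The uniform prior on $C$ gives the predictive density
$$\hat q^{U}(y|x)=\frac{\int_C\prod_{i=1}^n f(x_i-t)\prod_{i=1}^m f(y_i-t)\,dt}{\int_C\prod_{i=1}^n f(x_i-t)\,dt}. \tag{1.2}$$
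Taking $C=\mathbb R^d$ gives the best equivariant predictive density $\hat q^{BI}$, whose risk is a constant $R_0=R_0(n,m)$. This constant is the minimax risk on $\mathbb R^d$ (Liang and Barron, 2004), and it remains so on convex cones with non-empty interior (Marchand and Strawderman, 2012).

Kubokawa, Marchand, Strawderman and Turcotte (2013) asked when $\hat q^{BI}$ stays minimax under a constraint, and when $\hat q^U$ improves on it. They proved improvement for log-concave models when $d=1$ and $C$ is a half-line. For $d>1$ they pointed out that the available argument depends on normality. We take up the quantitative forms of their two questions, in every dimension:

**(A)** How large can $R_0$ be?

**(B)** How large can $R(\theta,\hat q^U)$ be at a point $\theta\in C$?

### 1.2 Outline of the paper

Section 2 expresses both risks through random level sets of the likelihood. Section 3 treats **(A)**. Theorem 3.1 shows that, for every log-concave $f$,
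$$R_0\le \min\Big\{d\log\Big(1+\frac mn\Big)+d\log\frac4e,\;\;2.2\,\frac{dm}{n}\Big\}.$$
Theorem 3.2 gives the sharp bound $R_0\le d\log(1+m/n)$ when $f$ has independent coordinates.

Section 4 treats **(B)** and contains the main results. Let $W(d,n,m)$ be the supremum of $R(\theta,\hat q^U)$ over all $f$, $C$ and $\theta$ in (1.1), and let $\delta=\min(1,m/n)$. Theorems 4.1 and 4.3 give
$$d\log\frac{\delta^2d}{n}-15d\;\le\; W(d,n,m)-d\log\Big(1+\frac mn\Big)\;\le\; d\log d+3d. \tag{1.3}$$
Thus, at fixed sample sizes, imposing a correct convex constraint can raise the risk from order $d$ to order $d\log d$, and no further. For $m=1$ and a suitable $n$, it can multiply the risk by a factor of order $d^{1/3}$.

This phenomenon requires dependence between the coordinates of the error. For independent coordinates, Theorem 4.2 gives $R(\theta,\hat q^U)\le 2R_0+4d$, and also $R(\theta,\hat q^U)\le 11R_0$ when $m\ge n$. Examples show that the factor 2 is optimal, and that exact dominance can fail for every $d\ge2$ and all $n,m$.

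### 1.3 Brief review of previous findings

Hartigan (2004) proved that the uniform prior on a convex set improves on the usual estimator of a normal mean. Fourdrinier, Marchand, Righi and Strawderman (2011) carried this over to prediction, using the normal identities of George, Liang and Xu (2006) and Brown, George and Xu (2008). These results and the half-line theorem of Kubokawa et al. (2013) are the closest predecessors of Section 4. We know of no earlier bound on $R(\theta,\hat q^U)$ that is uniform over log-concave models and convex constraints for $d>1$.

For $n=m=1$ one has $R_0=h(Y_1-X_1)-h(X_1)$, where $h$ denotes differential entropy. Madiman and Kontoyiannis (2018) conjectured that this is at most $d\log2$, and Melbourne and Tkocz (2020) obtained Rényi versions. The conjecture was recently proved in [19], together with higher-order versions; see also [20]. We therefore claim no novelty in Section 3 for $n=1$. For $n\ge2$ the shape of the posterior is random, and $R_0$ is a difference of two conditional entropies. A related study of dependence on sample size, for the variance of the Pitman estimator, is due to Kagan, Yu, Barron and Madiman (2013).

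Several tools are borrowed. The random level sets are those of slice sampling (Neal, 2003). The use of covariograms with reverse moment inequalities follows Gardner and Zhang (1998). Lemma 4.1 compares experiments through one-sided tests, in the manner of Lehmann (1988). It composes power functions as in the group privacy argument of Dong, Roth and Su (2022).

## 2 General bounds for integrated likelihoods

We write $|\cdot|$ for the Lebesgue measure of a set and for the Euclidean norm of a vector. Log-concave densities are taken to be upper semicontinuous. We use the Brunn-Minkowski inequality, Prékopa's (1973) theorem that marginals of log-concave functions are log-concave, and the following two facts.

**(F1)** If $T$ has a log-concave density $\pi$ on $\mathbb R^d$, then $\mathbb E\log\{\sup\pi/\pi(T)\}\le d$ (Bobkov and Madiman, 2011).

**(F2)** If $G$ is log-concave and integrable on $(0,\infty)$, then $p\mapsto\Gamma(p)^{-1}\int_0^\infty r^{p-1}G(r)\,dr$ is log-concave on $(0,\infty)$ (Borell, 1973).

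Let $Z$ have a log-concave density $F$ on $\mathbb R^M$, and let $A$ be an $M\times d$ matrix of rank $d$. Let $U$ be uniform on $(0,1)$ and independent of $Z$. Define
$$\Lambda(t)=\frac{F(Z-At)}{F(Z)},\qquad S=\{t\in\mathbb R^d:\Lambda(t)\ge U\},$$
$$g(t)=P(t\in S)=\int\min\{F(z),F(z-At)\}\,dz .$$
We call $S$ the *slice*. It is a bounded convex set containing $0$. Throughout, $K$ denotes a convex set that contains $0$ and has non-empty interior.

**Lemma 2.1** *The following properties hold.*

(i) $\mathbb E\log\sup_t\Lambda(t)\le d$.

(ii) *The limit $\tau(t)=\lim_{r\downarrow0}\{1-g(rt)\}/r$ is a norm, and $1-\tau(t)\le g(t)\le e^{-\tau(t)}$.*

(iii) *The variable $\log\int_K\Lambda$ is integrable. With $B=\{\tau\le1\}$,*
$$\log|K\cap B|-d\;\le\;\mathbb E\log|K\cap S|\;\le\;\mathbb E\log\int_K\Lambda\;\le\;\log|K\cap B|+d+\log(1+d!).$$

**Proof.** For (i), condition on the coset $Z+A\mathbb R^d$ and apply (F1).

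The function $g$ is even and continuous, with $g(0)=1$, and it is log-concave by Prékopa's theorem. So $\tau$ is the directional derivative at $0$ of the convex function $-\log g$. It is therefore a seminorm, and $-\log g\ge\tau$. Since $1-g$ is a total variation distance, the triangle inequality gives $1-g(t)\le j\{1-g(t/j)\}$ for every integer $j\geq 1$. Hence $1-g\le\tau$. Also $g(t)<1$ for $t\ne0$, so $\tau$ is a norm. This proves (ii).

For $\tau(v)=1$, let $\zeta(v)=\sup\{r\in[0,1]:rv\in S\}$. By (ii), $P(\zeta(v)\ge r)\ge1-r$, so $\mathbb E\log\zeta(v)\ge-1$. In polar coordinates,
$$|K\cap S|\ge\int_{K\cap B}\zeta\big(t/\tau(t)\big)^d\,dt ,$$
and Jensen's inequality gives the first bound in (iii). The second follows from Jensen's inequality and the identity $\mathbb E(|K\cap S|\mid Z)=\int_K\min(1,\Lambda)$.

For the third bound, use $\Lambda\le(\sup\Lambda)\min(1,\Lambda)$, part (i), and
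$$\mathbb E\int_K\min(1,\Lambda)\le\int_Ke^{-\tau}=\int_0^\infty e^{-r}|K\cap rB|\,dr\le(1+d!)\,|K\cap B| .$$
The last step uses $|K\cap rB|\le\max(1,r^d)|K\cap B|$. These estimates also bound $\log\int_K\Lambda$ above and below by integrable variables. ■

We now take $F=f^{\otimes j}$, $Z=(Z_1,\dots,Z_j)$ and $At=(t,\dots,t)$. Denote the corresponding objects by $\Lambda_j,S_j,g_j,\tau_j,B_j$, and set
$$a_j(K)=\mathbb E\log\int_K\Lambda_j(t)\,dt,\qquad h_j=a_j(\mathbb R^d).$$
From (1.2),
$$R(\theta,\hat q^U)=a_n(C-\theta)-a_N(C-\theta),\qquad R_0=h_n-h_N. \tag{2.1}$$
Risks are nonnegative, so $a_j(K)$ is nonincreasing in $j$. Note also that $h_j=h(Z_1\mid D_j)$, where $D_j=(Z_2-Z_1,\dots,Z_j-Z_1)$ is the maximal invariant.

**Lemma 2.2** *For $N\ge n$ and all $t$, $g_N(t/N)\ge g_n(t/n)$. Consequently $B_N\supset(n/N)B_n$.*

**Proof.** The function
$$(t_1,\dots,t_N)\mapsto\int\min\Big\{\prod_i f(z_i),\prod_i f(z_i-t_i)\Big\}dz$$
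is log-concave and invariant under permutations of its arguments. It equals $g_n(t/n)$ when $n$ arguments are $t/n$ and the others are $0$. The average of all such points is $(t/N,\dots,t/N)$, which proves the inequality. Differentiating at $0$ gives $\tau_N/N\le\tau_n/n$. ■

## 3 The size of the minimax risk

### 3.1 General log-concave models

The lower bound below is a direct consequence of the entropy power inequality, and is recorded for later use.

**Theorem 3.1** *For every log-concave $f$ on $\mathbb R^d$ and all $n,m\ge1$,*
$$\frac d2\log\Big\lfloor\frac Nn\Big\rfloor\;\le\;R_0\;\le\;d\log\frac Nn+d\log\frac4e . \tag{3.1}$$
*Moreover, $R_0\le2.2\,dm/n$.*

**Proof.** *A moment comparison.* Let $V=-\log F$. The pair $(Z,V(Z)-\log U)$ has density $e^{-w}1\{w\ge V(z)\}$. Write $z=y+At$, with $y$ in a complement of the range of $A$, and put
$$\rho(y,w)=|\{t:V(y+At)\le w\}|^{1/d}.$$
Then $|S|=\rho^d$, and $(y,w)$ has density proportional to $\rho^d$ with respect to $d\mu=e^{-w}\,dy\,dw$.

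By the Brunn-Minkowski inequality, $\rho$ is concave on the convex set where it is positive. Hence $G(r)=\mu(\rho>r)$ is log-concave on $(0,\infty)$. It is finite and tends to $0$ by Markov's inequality, so it is integrable. By (F2), the function
$$\phi(p)=\log\int\rho^p\,d\mu-\log\Gamma(p+1)$$
is concave. The inequality $d\,\phi'(d)\ge\phi(2d)-\phi(d)$ reads
$$\mathbb E\log|S|\ge\log\mathbb E|S|-c_d,\qquad c_d=\log\frac{(2d)!}{d!}-d\,\frac{\Gamma'(d+1)}{\Gamma(d+1)} .$$
Since $\mathbb E|S|=\int g$, Lemmas 2.1 and 2.2 now give
$$h_N\ge\log\int g_n-d\log\frac Nn-c_d . \tag{3.2}$$
By Stirling's formula, $c_d/d\to\log(4/e)$.

*Passage to products.* Let $\pi$ be the conditional density of $Z_1$ given $D_n$, and let $T,T'$ be conditionally independent draws from $\pi$. Then
$$\int g_n=\mathbb E\iint\min\{\pi(s),\pi(t)\}\,ds\,dt=\mathbb E\min\{1/\pi(T),1/\pi(T')\}.$$
Replace $f$ by the density $f^{\otimes k}$ on $\mathbb R^{kd}$, with a $kd$-dimensional location parameter. This multiplies $h_n$ and $h_N$ by $k$. Each of $-\log\pi(T)$ and $-\log\pi(T')$ becomes a sum of $k$ independent, identically distributed variables with mean $h_n$. By the law of large numbers, the logarithm of the last display is then at least $kh_n-o(k)$. Apply (3.2) to the product model, divide by $k$, and let $k\to\infty$. This gives the upper bound in (3.1).

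*Small $m$.* The increment
$$h_j-h_{j+1}=h(Z_{j+1}-Z_1\mid D_j)-h(Z_1)$$
is nonincreasing in $j$, by exchangeability and because conditioning reduces entropy. Take $j=\lceil(n+1)/2\rceil$, so that $(n+1)/j\le2$ and $n+1-j\ge n/2$. Then
$$R_0(n,m)\le m(h_n-h_{n+1})\le m\,\frac{h_j-h_{n+1}}{n+1-j}\le\frac{2dm}{n}\log\frac8e\le2.2\,\frac{dm}n .$$

*The lower bound.* For independent $Z,Z'$ in $\mathbb R^d$ with finite entropies, $h(Z\mid Z-Z')=h(Z)+h(Z')-h(Z-Z')$. The entropy power inequality is therefore equivalent to
$$e^{-2h(Z\mid Z-Z')/d}\ge e^{-2h(Z)/d}+e^{-2h(Z')/d}.$$
Apply this to the first members of two independent samples of sizes $j$ and $l$, given their maximal invariants. Take logarithms and expectations. Convexity of $(x,y)\mapsto\log(e^x+e^y)$ gives
$$e^{-2h_{j+l}/d}\ge e^{-2h_j/d}+e^{-2h_l/d}.$$
Hence $e^{-2h_N/d}\ge\lfloor N/n\rfloor e^{-2h_n/d}$. ■

### 3.2 Case of independent coordinates

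We will use the following condition here and in Section 4.2.

**(C1)** $f(z)=\prod_{j=1}^df_j(z_j)$, where the $f_j$ are log-concave densities on $\mathbb R$, not necessarily equal.

**Theorem 3.2** *Under* **(C1)**, *$R_0\le d\log(1+m/n)$ for all $n,m\ge1$. Equality holds when every $f_j$ is exponential.*

**Proof.** Since $R_0$ is additive over coordinates, we may take $d=1$. Let $F=f^{\otimes N}$. For $v\in\mathbb R^N$ with $\sum v_i=1$, put
$$H(v)=\mathbb E\log\int\frac{F(Z-tv)}{F(Z)}\,dt .$$
Then $H(1/n,\dots,1/n,0,\dots,0)=h_n+\log n$ and $H(1/N,\dots,1/N)=h_N+\log N$. It suffices to show that equal weights maximize $H$.

Write $v=v_0+\lambda w$, where $w=(1,-1,0,\dots,0)$ and the first two entries of $v_0$ are equal. Every $z\in\mathbb R^N$ is uniquely $y+xw+tv$ with $\sum y_i=0$ and $y_1=y_2$. The Jacobian $J$ of these coordinates does not depend on $\lambda$. Thus
$$H(v)=h(Z)+J\iint P_\lambda\log P_\lambda\,dx\,dy,\qquad P_\lambda(y,x)=\int F\big(y+(x+\lambda t)w+tv_0\big)dt .$$
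For fixed $y$ and $t$, the function $x\mapsto F(y+xw+tv_0)$ is even and unimodal. Hence $\int_DP_\lambda\,dx\le\int_{-r}^rP_0\,dx$ whenever $|D|=2r$, and the total integrals in $x$ agree. So $P_0(y,\cdot)$ majorizes $P_\lambda(y,\cdot)$, and convexity of $x\log x$ gives $H(v)\le H(v_0)$.

By symmetry, averaging any two weights does not decrease $H$. Repeatedly averaging the largest and smallest weights leads to equal weights in the limit. Since $F$ is upper semicontinuous and decays exponentially, $\int F(Z-tv)\,dt$ is uniformly bounded and upper semicontinuous in $v$. By Fatou's lemma $H$ is upper semicontinuous, so the inequality passes to the limit. The exponential case is computed in Example 4.1. ■

For $d=1$, this bounds by $\log(1+m/n)$ the half-line minimax risk of Kubokawa et al. (2013), under sampling as in (1.1).

## 4 The risk of the truncated uniform prior

### 4.1 A bound for all log-concave models

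**Theorem 4.1** *In model* (1.1), *for every $\theta\in C$,*
$$R(\theta,\hat q^U)\le d\log\Big(1+\frac mn\Big)+\log(1+d!)+2d\le d\log\Big(1+\frac mn\Big)+d\log d+3d .$$

**Proof.** Let $K=C-\theta$. By (2.1) and Lemma 2.1(iii),
$$R(\theta,\hat q^U)\le\log\frac{|K\cap B_n|}{|K\cap B_N|}+\log(1+d!)+2d .$$
Since $K$ is convex and contains $0$, Lemma 2.2 gives $K\cap B_N\supset(n/N)(K\cap B_n)$. ■

### 4.2 Case of independent coordinates

Under **(C1)** we can remove the term $d\log d$ by changing one coordinate at a time. The other coordinates then act as a log-concave prior on the line. On the side of $0$ where this prior peaks, we use an exact comparison of experiments. On the other side the prior is monotone, and the change costs a bounded amount.

In the next two lemmas, $d=1$ and $k$ is a positive integer. We write
$$L(t)=\Lambda_n(t),\qquad L^*(t)=\Lambda_{kn}(t/k).$$

**Lemma 4.1** *For every measurable $\nu\ge0$ and every $w>0$,*
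$$\mathbb E\log\Big(w+\int_0^\infty L^*\nu\Big)\ge\mathbb E\log\Big(w+\int_0^\infty L\nu\Big).$$

**Proof.** Replace the $n$ observations, one at a time, by blocks of $k$ observations. At each step, condition on the remaining likelihood factors and absorb them into $\nu$. It is thus enough to treat $n=1$.

Let $P_t$ have density $f(\cdot-t)$, and let $P_t^*=P_{t/k}^{\otimes k}$. Put $M=\int_0^\infty L\nu$ and $M^*=\int_0^\infty L^*\nu$. For $c>0$,
$$\mathbb E\min(M,c)=\min_{D}\Big\{cP_0(D)+\int_0^\infty P_t(D^c)\,\nu(t)\,dt\Big\}, \tag{4.1}$$
where $D$ ranges over Borel sets. The same formula holds for $M^*$ and $P^*_t$.

Let $\bar F$ be the survival function of $f$. Given a Borel set $D^*\subset\mathbb R^k$, let $x$ be the smallest point of $[-\infty,\infty]$ with $\bar F(x)=P_0^*(D^*)$. Fix $t\ge0$, and shift the $k$ coordinates by $t/k$ one after another. At each step the likelihood ratio is a nondecreasing function of the coordinate being shifted, because $f$ is log-concave. By the Neyman-Pearson lemma and induction, $D^*$ has probability at most $\bar F(x-it/k)$ after $i$ steps.

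Hence $D=(x,\infty)$ satisfies $P_0(D)=P_0^*(D^*)$ and $P_t(D)\ge P_t^*(D^*)$ for all $t\ge0$. By (4.1), $\mathbb E\min(M,c)\le\mathbb E\min(M^*,c)$ for all $c>0$. The result follows from
$$\log(w+M)=\log w+\int_0^\infty\frac{\min(M,c)}{(w+c)^2}\,dc .\qquad■$$

**Lemma 4.2** *For every bounded log-concave $\nu$ on $\mathbb R$ with $\int\nu>0$,*
$$\mathbb E\log\int L^*\nu\;\ge\;\mathbb E\log\int L\nu-\frac52 .$$

**Proof.** After reflecting $f$ and $\nu$ if necessary, we may assume that $\nu$ is nondecreasing on $(-\infty,0]$. Let $M_\pm$ and $M_\pm^*$ be the integrals of $L\nu$ and $L^*\nu$ over the positive and negative half-lines. Put
$$\tau=\tau_n(1),\qquad w=\int_{-1/\tau}^0\nu .$$
If $w=0$, then $M_-=M_-^*=0$, and the claim follows from Lemma 4.1 by monotone convergence. So assume $w>0$.

Let $\xi=\int_{-\infty}^0\min(1,L)\,\nu$. By Lemma 2.1(ii) and the monotonicity of $\nu$,
$$\mathbb E\xi\le\int_{-\infty}^0e^{\tau t}\nu(t)\,dt\le w .$$
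Also $M_++M_-\le(M_++w)(\sup L)\max(1,\xi/w)$. Using Lemma 2.1(i) and $\log\max(1,x)\le x/e$, we get
$$\mathbb E\log(M_++M_-)\le\mathbb E\log(M_++w)+1+1/e . \tag{4.2}$$

Next, let $-\alpha$ be the left endpoint of the slice $\{L^*\ge U\}$. By Lemmas 2.2 and 2.1(ii), $P(\alpha\tau\ge r)\ge1-r$. Writing $\mathbb E_U$ for expectation over $U$ alone, monotonicity of $\nu$ gives
$$M_-^*\ge\mathbb E_U\int_{-\alpha}^0\nu\ge w\,\mathbb E_U\min(1,\alpha\tau).$$
Therefore
$$\mathbb E\log(M_+^*+M_-^*)\ge\mathbb E\log(M_+^*+w)+\mathbb E\log\min(1,\alpha\tau)\ge\mathbb E\log(M_+^*+w)-1 . \tag{4.3}$$
Combine (4.2), (4.3) and Lemma 4.1, and note that $2+1/e<5/2$. ■

**Theorem 4.2** *Assume* (1.1) *and* **(C1)**. *Then, for every $\theta\in C$,*
$$R(\theta,\hat q^U)\le d\log\Big\lceil1+\frac mn\Big\rceil+\frac52d\;\le\;2R_0+4d .$$
*If $m\ge n$, then $R(\theta,\hat q^U)\le11R_0$.*

**Proof.** Let $K=C-\theta$ and $k=\lceil N/n\rceil$. Let $L_j,L_j^*$ be the processes above for the density $f_j$, all taken independent. Since $kK\supset K$,
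$$a_N(K)\ge a_{kn}(K)\ge-d\log k+\mathbb E\log\int_K\prod_{j}L_j^*(t_j)\,dt .$$

Replace the $L_j^*$ by the $L_j$ one at a time. Every intermediate product is a likelihood ratio of the form treated in Lemma 2.1, so all the expectations are finite. At step $j$, condition on the other factors, multiply them by $1_K$, and integrate out their variables. By Prékopa's theorem this leaves a bounded log-concave function $\nu(t_j)$. By Lemma 4.2, the step costs at most $5/2$. Hence
$$a_N(K)\ge a_n(K)-d\log k-\tfrac52d,$$
which is the first inequality.

The second follows from (3.1) and $k\le2\lfloor N/n\rfloor$. If $m\ge n$, then $k\le\frac32\lfloor N/n\rfloor$ and $d\le2R_0/\log2$. The risk is then at most $2R_0+(\frac52+\log\frac32)d\le11R_0$. ■

By taking logarithms, Theorem 4.2 also covers independent Gamma populations with known shapes, under any convex constraint with non-empty interior on the log-scales. Simple and tree orders are particular cases.

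**Example 4.1** (exponential models) Let each $f_j$ be standard exponential. Then $\Lambda_n(t)=\prod_je^{nt_j}1\{t_j\le\xi_j/n\}$, where the $\xi_j$ are independent standard exponentials. So $a_n(K)=a_1(nK)-d\log n$. With $K=C-\theta$,
$$R_0=d\log\frac Nn,\qquad R(\theta,\hat q^U)=R_0-\{a_1(NK)-a_1(nK)\}\le R_0 .$$
Hartigan's phenomenon therefore holds for every convex constraint in this model. The two risks agree at the vertex of a cone.

**Example 4.2** (optimality of the factor 2) Let $f_1$ be standard exponential and $f_2,\dots,f_d$ standard normal. Then $R_0=\frac{d+1}2\log(N/n)$. Take $\theta=0$ and
$$C=\{t:|t_j|\le\eta t_1\text{ for }j\ge2\}.$$
On the part of $C$ where $\Lambda_n>0$, we have $0\le t_1\le\xi_1/n$. The supremum there of the absolute normal log-likelihood ratio tends to $0$ in mean as $\eta\to0$. Hence
$$a_n(C)=(d-1)\log(2\eta)-d\log n+\mathbb E\log\int_0^{\xi_1}r^{d-1}e^r\,dr+o(1),$$
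and so
$$R(0,\hat q^U)\longrightarrow d\log\frac Nn=\frac{2d}{d+1}R_0 .$$
Thus dominance fails for every $d\ge2$ and all $n,m$. Taking $d$ large and then $m/n$ large shows that no universal bound $cR_0+c'd$ with $c<2$ holds under **(C1)**.

### 4.3 Case of dependent coordinates: the term $d\log d$ is attained

In the next model, each observation confines the parameter to a solid paraboloid. The constraint is a circular cone. We choose its aperture so that $n$ paraboloids leave a large part of the cone, while slightly more leave only a small neighbourhood of its vertex.

**Theorem 4.3** *Let $d,n,m\ge1$ and $\delta=\min(1,m/n)$. There are a log-concave density $f$ on $\mathbb R^d$ and a convex cone $C$, with vertex $0$ and non-empty interior, such that*
$$R(0,\hat q^U)\ge d\log\Big(1+\frac mn\Big)+d\log\frac{\delta^2d}{n}-15d .$$

**Proof.** Put $k=d-1$, $\sigma=\sqrt{k/n}$ and $\eta=\delta/64$. If $\eta\sigma<3$, then $\delta^2d/n<e^{15}$, and Example 4.1 suffices. So assume $\eta\sigma\ge3$. On $\mathbb R^k\times\mathbb R$, define
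$$f(z,y)=(2\pi)^{-k/2}e^{-y}\,1\{y\ge|z|^2/2\},\qquad C=\{(u,s):s\ge\kappa|u|\},\qquad\kappa=(1-8\eta)\sigma .$$
An error with density $f$ has the form $Z_i=(G_i,|G_i|^2/2+\xi_i)$, where $G_i$ is standard normal in $\mathbb R^k$ and $\xi_i$ is an independent standard exponential. On $C$, the likelihood ratio $\Lambda_j$ equals $e^{js}\ge1$ on the compact convex set
$$T_j=\big\{(u,s):\ \kappa|u|\le s\le\xi_i+\langle G_i,u\rangle-|u|^2/2\ \text{ for all }i\le j\big\},$$
and it vanishes elsewhere. With $\rho_j=|T_j|^{1/d}$, (2.1) and Lemma 2.1(i) give
$$R(0,\hat q^U)\ge d\,\mathbb E\log\rho_n-d\,\mathbb E\log\rho_N-d . \tag{4.4}$$

*Reduction to medians.* Let $\mathcal P$ be the support of $f$. Then $T_j=C\cap\bigcap_{i\le j}(Z_i-\mathcal P)$, and this set contains $0$. By the Brunn-Minkowski inequality, $\rho_j$ is a concave function of $(Z_1,\dots,Z_j)\in\mathcal P^j$. So $r\mapsto P(\rho_j\ge r)$ is log-concave on $[0,\infty)$, and it equals $1$ at $0$.

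If it is at least $1/2$ at $r$, it is at least $2^{-x}\ge1-x$ at $xr$ for $0\le x\le1$. If it is at most $1/2$ at $r$, it is at most $2^{-x}$ at $xr$ for $x\ge1$, so that $\mathbb E\rho_j\le2r$. Thus
$$\begin{aligned}P(\rho_j\ge r)\ge\tfrac12&\ \Longrightarrow\ \mathbb E\log\rho_j\ge\log r-1,\\ P(\rho_j\ge r)\le\tfrac12&\ \Longrightarrow\ \mathbb E\log\rho_j\le\log(2r).\end{aligned} \tag{4.5}$$

*The set $T_n$ is large.* Let $G$ be the $n\times k$ matrix with rows $G_1,\dots,G_n$. With probability at least $1-2e^{-2}>1/2$, all its singular values lie within $\sqrt n+2$ of $\sqrt k$ (Davidson and Szarek, 2001, Theorem II.13). Since $\eta\sigma\ge3$, they then lie between $(1-\eta)\sqrt k$ and $2\sqrt k$. We work on this event.

Put $b=\eta\sigma^2$ and $r=\eta^{3/2}\sigma$. Let $Q$ consist of the vectors $u=u_1+u_2$, with $u_1$ in the row space of $G$ and $u_2$ in its kernel, such that
$$Gu_1\in[b,(1+\eta)b]^n,\qquad|u_2|\le r .$$
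For $u\in Q$,
$$|u|^2\le\eta^2\sigma^2\Big\{\Big(\frac{1+\eta}{1-\eta}\Big)^2+\eta\Big\}\le\eta^2\sigma^2(1+3\eta)^2 .$$
So $\kappa|u|\le(1-5\eta)b$ and $|u|^2/2\le\eta b$. Consequently
$$Q\times[(1-5\eta)b,(1-\eta)b]\subset T_n .$$
The ball of radius $r$ in the kernel contains a cube of side $r/\sqrt k$, and $\eta b\ge3r$. Therefore
$$|T_n|\ge4\eta b\,\Big(\frac{\eta b}{2\sqrt k}\Big)^n\Big(\frac r{\sqrt k}\Big)^{k-n}\ge\Big(\frac r{\sqrt k}\Big)^d .$$
By (4.5),
$$\mathbb E\log\rho_n\ge\log\frac{\eta^{3/2}\sigma}{\sqrt k}-1 . \tag{4.6}$$

*The set $T_N$ is small.* Let $l=n+\min(m,n)=(1+\delta)n$. Select the $l$ indices $i\le N$ with the smallest $\xi_i$, and let $\bar\xi$ and $\bar G$ be the averages over them. The usual formula for exponential order statistics gives
$$\mathbb E\bar\xi=\frac1l\sum_{i=0}^{l-1}\frac{l-i}{N-i}\le\frac lN\le\frac{2n}N .$$
The selection is independent of the $G_i$, so $\bar G$ is centred normal with covariance $I/l$. Also $\sqrt{k/l}\le(1-\delta/4)\sigma=(1-16\eta)\sigma$. By Markov's inequality and Gaussian concentration, with probability at least $\frac34-e^{-2}>\frac12$,
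$$\bar\xi\le\frac{8n}N\qquad\text{and}\qquad|\bar G|\le\sqrt{k/l}+2\le(1-15\eta)\sigma .$$
On this event, $\kappa^2-|\bar G|^2\ge6\eta\sigma^2$.

Averaging the selected constraints gives
$$T_N\subset\{(u,s):\kappa|u|\le s\le\bar\xi+\langle\bar G,u\rangle\}.$$
A Lorentz transformation of $(\kappa u,s)$ turns this set into a right circular cone, and shows that its volume is
$$\frac{v_k\,\kappa}{d}\;\frac{\bar\xi^{\,d}}{(\kappa^2-|\bar G|^2)^{d/2}},$$
where $v_k\le(2\pi e/k)^{k/2}$ is the volume of the unit ball of $\mathbb R^k$. Since $\kappa\le\sqrt k$, we have $v_k\kappa/d\le(2\pi e/k)^{d/2}$. Hence $\rho_N<14n/(N\sigma\sqrt{k\eta})$ on this event. By (4.5),
$$\mathbb E\log\rho_N\le\log\frac{28\,n}{N\sigma\sqrt{k\eta}} . \tag{4.7}$$

Substituting (4.6) and (4.7) into (4.4) gives
$$R(0,\hat q^U)\ge d\log\frac Nn+d\log\frac{\eta^2\sigma^2}{28}-2d .$$
Finally, $\eta^2\sigma^2\ge\delta^2d/(8192n)$ and $\log(28\cdot8192)+2<15$. ■

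Theorems 4.1 and 4.3 together prove (1.3).

**Corollary 4.1** (i) *For each fixed $n$, uniformly in $d$ and $m$,*
$$W(d,n,m)=d\log(1+m/n)+d\log d+O(d).$$

(ii) *There is a constant $c>0$ such that, for all large $d$, some model* (1.1) *with $m=1$ and $n$ of order $d^{1/3}$ has $R(\theta,\hat q^U)\ge c\,d^{1/3}R_0$ at a point $\theta\in C$.*

**Proof.** Part (i) follows from (1.3), because $\delta\ge1/n$. For (ii), take $n=\lfloor(d/e^{16})^{1/3}\rfloor$. Theorem 4.3 gives $R(0,\hat q^U)\ge d$, and Theorem 3.1 gives $R_0\le2.2\,d/n$. ■

## 5 Concluding remarks

Log-concavity guarantees that truncating the uniform prior helps on a half-line. In higher dimensions it guarantees only a bound on the damage. With independent coordinates the risk is at most doubled, up to a term of order $d$. With dependent coordinates there is a further term, which in the worst case is $d\log d+O(d)$ for fixed $n$.

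Three questions are not settled here.

1. The two sides of (1.3) do not match when $n$ grows with $d$. For $m\ge n$, we do not know whether $d\log d$ can be replaced by $d\log(1+d/n)$ in the upper bound.
2. Theorem 4.2 gives a constant-factor comparison with $R_0$ only when $m$ is at least of order $n$. A bound of order $d/n$ for $m=1$ under **(C1)** remains to be found. Corollary 4.1(ii) rules out such a bound without **(C1)**.
3. We do not know whether the term $d\log(4/e)$ in Theorem 3.1 is needed when $n\ge2$ and the coordinates are dependent.
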